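# EXACT CONVERGENCE ANALYSIS OF ALTERNATING PROJECTIONS FOR THE CONSTRAINED MAX-MIN EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper analyzes the alternating projection method for deciding whether a linear combination of symmetric matrices, with coefficients in a compact convex set, can have all its eigenvalues at or above a given level. Let $d^*$ be the least possible residual, and let the method start from an admissible combination at distance $R$ from the optimal ones. We prove that the worst-case residual after $N\ge1$ iterations is exactly
$$\max_{0\le s\le1}\,(d^*+Rs)(1-s^2)^N .$$
To our knowledge, the exact value was previously known only for $d^*=0$. We also determine all residual sequences that the method can produce: they are the nonnegative, nonincreasing, log-convex sequences with $\sum_i(d_i^2-d_{i+1}^2)^{1/2}<\infty$. Finally, we give an explicit bound on the stopping time, which some infeasible instances meet to within one iteration.

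***Index Terms*—** Alternating projections, Worst-case analysis, Infeasibility detection, Eigenvalue optimization

## 1. INTRODUCTION

Several tasks in signal processing call for a positive definite combination of given symmetric matrices. Cai, Peng and Zhang [1] studied a constrained version, in which such a combination need not exist, and solved it by projecting alternately onto two convex sets. Their main result [1, Prop. 2] states that the residuals $d_i$ decrease to the distance $d^*$ between the sets and that the residual matrices converge. They obtained an explicit rate only for $d^*=0$.

Two sharper bounds have appeared since. Let $R$ be the initial distance to the optimal set. For $d^*=0$, Zamani and Glineur [2] found the exact worst case
$$d_N\le \Big(\frac{2N}{2N+1}\Big)^N\frac{R}{\sqrt{2N+1}},$$
following a numerical study in [3]. For general $d^*$, the iteration is a projected gradient method, so the tight analysis of that method by Drori [4] and by Teboulle and Vaisbourd [5] gives
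$$d_N^2-d^{*2}\le R^2/(2N).$$
Further results, with constants depending on the instance, require semi-algebraic sets [6] or an error bound [7].

Here we find the exact worst case for every $d^*$. It coincides with [2] at $d^*=0$, and it is strictly smaller than the bound from [4][5] whenever $R>0$. We then replace the monotone convergence statement of [1] by a necessary and sufficient description of the whole sequence $\{d_i\}$.

Three earlier ideas enter the proofs. The ratio of consecutive step lengths is nondecreasing, as observed by Luke, Teboulle and Thao [8]. The iterates trace a path of finite length [9][10]. Siegel and Wojtowytsch [11] used finite length and a one-dimensional construction to characterize the energy curves of convex gradient flows, and our Proposition 2 is a counterpart of their result for alternating projections.

Section 2 fixes the problem and the notation. Section 3 gives the exact rate, the description of the residual sequences and the stopping bound. Section 4 contains examples and comparisons, and Section 5 concludes.

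## 2. PROBLEM FORMULATION

All matrices are real, symmetric and of size $p\times p$. We write $\langle\mathbf X,\mathbf Y\rangle=tr(\mathbf{XY})$, $\|\cdot\|$ for the Frobenius norm, and $\lambda_p(\cdot)$ for the smallest eigenvalue.

An *instance* consists of a level $\sigma\in\mathbb R$, matrices $\mathbf A_1,\dots,\mathbf A_n$, and a nonempty compact convex set $S\subset\mathbb R^n$. Put
$$\mathcal P_\sigma^+=\{\mathbf B\mid\lambda_p(\mathbf B)\ge\sigma\},\qquad \Theta=\Big\{\sum_{k=1}^n\alpha(k)\mathbf A_k\ \Big|\ \alpha\in S\Big\}.$$
The desired combination exists exactly when the value
$$d^*\doteq\min\{\|\mathbf B-\mathbf C\|\mid\mathbf B\in\mathcal P_\sigma^+,\ \mathbf C\in\Theta\}\tag{1}$$
is zero. The minimum is attained, and $\mathbf D^*\doteq\mathbf B^*-\mathbf C^*$ is the same for all optimal pairs $(\mathbf B^*,\mathbf C^*)$ [1, Lemma 1]. Since $\mathbf D^*$ has least norm in the convex set $\mathcal P_\sigma^+-\Theta$, every $\mathbf D$ in that set satisfies $\langle\mathbf D^*,\mathbf D-\mathbf D^*\rangle\ge0$, that is,
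$$\|\mathbf D-\mathbf D^*\|^2\le\|\mathbf D\|^2-d^{*2}.\tag{2}$$

Most of our examples have $p=n=2$, $\mathbf A_1=diag(1,0)$ and $\mathbf A_2=diag(0,1)$. Then $\Theta$ can be any nonempty compact convex set of diagonal matrices. We call these instances *planar* and use the isometric coordinates
$$\mathbf M(x,h)\doteq diag(\sigma+x,\ \sigma-h),$$
where $h$ is called the *height*.

## 3. ALGORITHMIC FRAMEWORK AND ANALYSIS

### 3.1. Optimization Procedure

Let $f$ and $g$ be the nearest-point maps onto $\mathcal P_\sigma^+$ and $\Theta$. Both are nonexpansive. The map $f$ keeps the eigenvectors and replaces each eigenvalue $\lambda$ by $\max(\lambda,\sigma)$ [1, Prop. 1]. Starting from $\mathbf C_0\in\Theta$, the procedure is
$$\mathbf B_i=f(\mathbf C_i),\qquad\mathbf C_{i+1}=g(\mathbf B_i).\tag{3}$$
We fix an optimal pair with $\mathbf C^*$ nearest to $\mathbf C_0$, and set $R\doteq\|\mathbf C_0-\mathbf C^*\|$. The residuals of the two half-steps are
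$$\mathbf D_i\doteq\mathbf B_i-\mathbf C_i,\qquad\mathbf E_i\doteq\mathbf B_i-\mathbf C_{i+1},$$
with norms $d_i$ and $e_i$. By construction, $d_i\ge e_i\ge d_{i+1}\ge d^*$. The formula for $f$ gives $\sigma-\lambda_p(\mathbf C_i)\le d_i$. The optimality conditions of the two projections are
$$\langle\mathbf D_i,\mathbf B-\mathbf B_i\rangle\ge0\quad\text{for all }\mathbf B\in\mathcal P_\sigma^+,\tag{4}$$
$$\langle\mathbf E_i,\mathbf C-\mathbf C_{i+1}\rangle\le0\quad\text{for all }\mathbf C\in\Theta.\tag{5}$$

The next lemma is the observation of [8], with the intermediate terms kept. Appendix A recalls the proof.

**Lemma 1:** *For every $i\ge0$,*
$$e_i^2\le\langle\mathbf D_i,\mathbf E_i\rangle\le d_id_{i+1},\qquad d_{i+1}^2\le\langle\mathbf E_i,\mathbf D_{i+1}\rangle\le e_ie_{i+1}.\tag{6}$$

### 3.2. Convergence Property

Our analysis rests on the angle between the last two residuals. This angle controls both the position of $\Theta$ and the size of every earlier residual.

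**Lemma 2:** *Let $N\ge1$ and $d_N>0$. Let $s$ and $c$ be the sine and cosine of the angle between $\mathbf E_{N-1}$ and $\mathbf D_N$. Then $c>0$ and*
$$\langle\mathbf D_N,\mathbf C-\mathbf C_N\rangle\le s\,d_N\|\mathbf C-\mathbf C_N\|\quad\text{for all }\mathbf C\in\Theta.\tag{7}$$
*Moreover, with $\rho_i\doteq d_Nc^{2(i-N)}$,*
$$d_i\ge\rho_i\ge d^*,\qquad e_i\ge c\rho_i\qquad(0\le i<N).\tag{8}$$

*Proof:* By (6), $d_N^2\le c\,e_{N-1}d_N$, so $0<d_N/e_{N-1}\le c$. Hence $\mathbf D_N=a\mathbf E_{N-1}+\mathbf W$ with $a>0$ and $\|\mathbf W\|=sd_N$. Now (7) follows from (5) and the Cauchy–Schwarz inequality.

By (6) again, the ratios of consecutive terms of $d_0,e_0,d_1,\dots,e_{N-1},d_N$ are nondecreasing. The last ratio is at most $c$, so all of them are. Together with $\rho_i\ge d_N\ge d^*$, this gives (8). ■

For $N\ge1$ and $d,R\ge0$, define
$$\Phi_N(d,R)\doteq\max_{0\le s\le1}(d+Rs)(1-s^2)^N.$$
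If $R>0$, differentiation shows that $\Phi_N(d,R)>d$ and that the maximizer is
$$s_N=\frac{R}{Nd+\sqrt{N^2d^2+(2N+1)R^2}}.\tag{9}$$

**Proposition 1:** *Let $N\ge1$.*

*1) For every instance and every $\mathbf C_0\in\Theta$,*
$$\sigma-\lambda_p(\mathbf C_N)\le d_N\le\Phi_N(d^*,R).\tag{10}$$

*2) For any prescribed $\sigma$, $d^*\ge0$ and $R>0$, there are a planar instance and a starting point for which both inequalities in (10) are equalities.*

*3) For every instance and every $\mathbf C_0\in\Theta$,*
$$2(d_N^2-d^{*2})+\|\mathbf D_N-\mathbf D^*\|^2\le\frac{R^2}{N}.\tag{11}$$
*In particular, $\|\mathbf D_N-\mathbf D^*\|^2\le R^2/(3N)$.*

*Proof:* Parts 1) and 3) are trivial if $d_N=0$. In proving them, we assume $d_N>0$ and use the notation of Lemma 2.

1\) Taking $\mathbf B=\mathbf B^*$ in (4) gives
$$\langle\mathbf D_i,\mathbf B_i-\mathbf C^*\rangle\le\langle\mathbf D_i,\mathbf D^*\rangle\le d_id^*.\tag{12}$$
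Since $\mathbf C_i-\mathbf C^*=(\mathbf B_i-\mathbf C^*)-\mathbf D_i$, it follows that
$$\|\mathbf C_i-\mathbf C^*\|^2\ge\|\mathbf B_i-\mathbf C^*\|^2+d_i^2-2d_id^*.$$
Taking $\mathbf C=\mathbf C^*$ in (5) gives
$$\|\mathbf B_i-\mathbf C^*\|^2\ge e_i^2+\|\mathbf C_{i+1}-\mathbf C^*\|^2.$$
Add these two inequalities over $i<N$ and put $z\doteq\|\mathbf C_N-\mathbf C^*\|$. Then
$$R^2\ge z^2+\sum_{i=0}^{N-1}\big[(d_i-d^*)^2+e_i^2-d^{*2}\big].\tag{13}$$

To bound $z$, combine (7) with the first inequality of (12):
$$s\,d_Nz\ge\langle\mathbf D_N,\mathbf C^*-\mathbf C_N\rangle\ge d_N^2-\langle\mathbf D_N,\mathbf D^*\rangle.\tag{14}$$
Hence $sz\ge d_N-d^*=\rho_N-d^*\ge0$.

To bound the sum, use (8) and $\rho_{i+1}=c^2\rho_i$:
$$\begin{aligned}s^2\big[(d_i-d^*)^2+e_i^2-d^{*2}\big]&\ge(1-c^2)\big[(1+c^2)\rho_i^2-2d^*\rho_i\big]\\&=(\rho_i-d^*)^2-(\rho_{i+1}-d^*)^2.\end{aligned}$$
After (13) is multiplied by $s^2$, these lower bounds telescope to $s^2R^2\ge(\rho_0-d^*)^2$. Therefore
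$$d_N=\rho_0c^{2N}\le(d^*+Rs)(1-s^2)^N,\tag{15}$$
which proves (10).

2\) We use an elementary fact about two lines. Suppose that $x,h\ge0$ and that $\mathbf M(x,h)$ lies on a line whose acute angle with the $x$-axis has cosine $c$. Then $f(\mathbf M(x,h))=\mathbf M(x,0)$, and the orthogonal projection of this point onto the line has height $c^2h$.

Let $d$ be the prescribed value of $d^*$, and put $s=s_N$ and $c=\sqrt{1-s^2}$. Let $\Theta$ be the segment from $\mathbf C_0=\mathbf M(0,d+Rs)$ to $\mathbf M(Rc,d)$. On this segment, the distance to $\mathcal P_\sigma^+$ equals the height. So $d^*=d$, and the second endpoint, at distance $R$ from $\mathbf C_0$, is the only optimal point.

For $i\le N$, the heights $(d+Rs)c^{2i}$ are at least $\Phi_N(d,R)>d$. The first $N$ projections onto the line therefore stay in the segment, and
$$\sigma-\lambda_p(\mathbf C_N)=d_N=(d+Rs)c^{2N}=\Phi_N(d,R).$$

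3\) By (8) and the inequality $c^{-2k}\ge1+ks^2$ for integers $k\ge0$,
$$e_i^2\ge d_N^2\big(1+(2N-2i-1)s^2\big).$$
The numbers $2N-2i-1$, $0\le i<N$, sum to $N^2$. Dropping the terms $(d_i-d^*)^2$ from (13), we obtain
$$R^2\ge N(d_N^2-d^{*2})+z^2+N^2s^2d_N^2\ge N(d_N^2-d^{*2})+2Ns\,d_Nz.$$
By (14), $2s\,d_Nz\ge d_N^2-d^{*2}+\|\mathbf D_N-\mathbf D^*\|^2$. This proves (11), and the last assertion follows from (2). ■

The proofs of $d_N\le\Phi_N(d^*,R)$ and of part 3) use no matrix structure. They hold for any two closed convex sets in a real Hilbert space whose distance is attained.

Proposition 1 concerns one index $N$ at a time, and its extremal instance depends on $N$. The next result describes what a single instance can do over its entire run. It is proved in Appendix B.

**Proposition 2:** *Fix $\sigma$ and nonnegative numbers $\delta_0,\delta_1,\dots$. There exist an instance, of some finite size $(p,n)$, and a point $\mathbf C_0\in\Theta$ such that $d_i=\delta_i$ for all $i$, if and only if*

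*a) $\delta_{i+1}\le\delta_i$ for all $i\ge0$;*

*b) $\delta_{i+1}^2\le\delta_i\delta_{i+2}$ for all $i\ge0$;*

*c) $\sum_{i\ge0}\sqrt{\delta_i^2-\delta_{i+1}^2}<\infty$.*

*When these conditions hold, the instance can be chosen planar.*

Thus every residual sequence, whatever the size and number of the matrices, is reproduced exactly by two diagonal $2\times2$ matrices and a suitable constraint set.

### 3.3. Stop Condition for the Algorithm

The formula for $f$ gives $\langle\mathbf D_i,\mathbf B_i\rangle=\sigma\, tr(\mathbf D_i)$. By (4), the inequality
$$\max_{\mathbf C\in\Theta}\langle\mathbf D_i,\mathbf C\rangle<\sigma\,tr(\mathbf D_i)\tag{16}$$
therefore certifies that $\mathcal P_\sigma^+\cap\Theta=\emptyset$. Table 1 combines (16) with an eigenvalue test. These are the tests in parts 4) and 5) of [1, Prop. 4].

**Table 1.** The procedure with its two exit tests

| Stage | Operation |
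|---|---|
| Input | An instance, a point $\mathbf C_0\in\Theta$ and a tolerance $\epsilon\ge0$. Set $i=0$. |
| Step I | If $\lambda_p(\mathbf C_i)\ge\sigma-\epsilon$, return $\mathbf C_i$. |
| Step II | Form $\mathbf B_i$ and $\mathbf D_i$. If (16) holds, report that level $\sigma$ cannot be reached. |
| Step III | Set $\mathbf C_{i+1}=g(\mathbf B_i)$, increase $i$ by one, and go to Step I. |

Let $\Delta\doteq diam(\Theta)$, so that $R\le\Delta$. For $d^*=0$, the iteration bound in [1] has order $(\Delta/\epsilon)^2\ln(d_1/\epsilon)$. For $d^*>0$, it involves a constant obtained by compactness. The following bound is explicit in both cases and is proved in Appendix C. The order $\Delta^2/d^{*2}$ is familiar from separation by Frank–Wolfe methods (see [12]). What we add for (3) is the dependence on $R$ and the sharp constant.

**Proposition 3:** *Suppose that $\Delta>0$ and $\gamma\doteq\max(\epsilon,d^*)>0$.*

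*1) The procedure in Table 1 exits at an index no larger than*
$$\Big\lfloor\frac{\Delta^2}{\gamma^2}\ln\Big(1+\frac R\Delta\Big)\Big\rfloor+1\ \le\ \Big\lfloor\frac{R\Delta}{\gamma^2}\Big\rfloor+1.\tag{17}$$

*2) For every $N\ge1$, there are a planar instance with $d^*>0$ and a starting point such that, for all $\epsilon\in[0,d^*]$, the exit index is at least $N+1$ while the right side of (17) is at most $N+2$.*

## 4. EXAMPLES AND COMPARISONS

*Gain over the projected gradient bound.* In the extremal instance of Proposition 1 we have $\mathbf D_N\ne\mathbf D^*$. So (11) gives
$$\Phi_N(d,R)^2-d^2<R^2/(2N)\qquad\text{for all }N\ge1,\ d\ge0,\ R>0.$$
For example, if $N=R=1$ and $d^*=1/4$, the exact worst case is $9/16$, whereas [4][5] give $3/4$.

For large $N$, put $d^*=\kappa R/\sqrt N$ with $\kappa\ge0$ fixed. By (9),
$$\frac{N(\Phi_N^2-d^{*2})}{R^2}\longrightarrow(\kappa+u)^2\exp(-2u^2)-\kappa^2,\qquad u=\frac1{\kappa+\sqrt{\kappa^2+2}}.$$
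This limit is about $0.184$ at $\kappa=0$ and about $0.357$ at $\kappa=1/2$, and it tends to $1/2$ as $\kappa\to\infty$. The two earlier bounds are thus the two ends of one exact formula. The gain over [4][5] is a constant factor while $N$ is at most of order $(R/d^*)^2$, and it fades for larger $N$.

*The ball constraint.* The experiments in [1] use $S=\{\|\alpha\|\le1\}$. For a suitable level, the worst case occurs under this constraint too. In the extremal instance, $s_N^2\le1/3$, so $s<c$. Choose $\sigma=(d+Rs)/(1-s/c)$. The line through the segment then contains $\mathbf M(-\sigma,\sigma)=\mathbf 0$. Taking $n=1$, $\mathbf A_1=\mathbf C^*$ and $S=[-1,1]$ only prolongs the segment beyond $\mathbf C_0$. This changes neither the optimum nor the iterates.

*Slow convergence on one instance.* For $d,\beta\ge0$, let
$$\delta_i^2=d^2+\frac1{(i+2)\ln^\beta(i+2)}.$$
Conditions a) and b) hold, because adding a nonnegative constant preserves log-convexity. The differences $\delta_i^2-\delta_{i+1}^2$ have order $i^{-2}\ln^{-\beta}i$. By Proposition 2, this is a residual sequence if and only if $\beta>2$. The same threshold appears for gradient flows in [11].

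*The residual matrices.* We show that the factor $1/(3N)$ in Proposition 1 cannot be replaced by anything smaller than $1/(4N+1)$. Take $p=n=3$, and write $(x,\mathbf v)$ for $diag(\sigma+x,\sigma-v_1,\sigma-v_2)$. For $L>1$, put
$$s=\frac1{L\sqrt N},\quad c=\sqrt{1-s^2},\quad d=\sqrt{L^2-1},\quad\mathbf w=\frac{(d,1)}L.$$
For $0\le i\le N$, let $h_i=Lc^{2(i-N)}$, $x_i=(h_0-h_i)c/s$ and $\mathbf Q_i=(x_i,h_i\mathbf w)$. Let $\Theta$ be the triangle with vertices $\mathbf Q_0$, $\mathbf Q_N$ and $\mathbf Q^*=(x_N+c\sqrt N,(d,0))$.

The triangle contains every $\mathbf Q_i$ and lies in the plane $\langle\boldsymbol\nu,\cdot\rangle=ch_0$, where $\boldsymbol\nu=(s,c\mathbf w)$. Also $\mathbf Q_{i+1}-f(\mathbf Q_i)=ch_i\boldsymbol\nu$ in these coordinates. Hence $\mathbf C_0=\mathbf Q_0$ gives $\mathbf C_i=\mathbf Q_i$ for all $i\le N$.

On $\Theta$ we have $v_1\ge d$ and $v_2\ge0$, with $v_2=0$ only at $\mathbf Q^*$. So $\mathbf Q^*$ is the only optimal point, and $\|\mathbf D_N-\mathbf D^*\|=1$. As $L\to\infty$, we have $x_N\to\sqrt N$ and $h_0-L\to0$. Thus $R^2\to4N+1$, as claimed.

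## 5. CONCLUSION

For compact convex constraints, we have found the exact worst-case residual of alternating projections after any number of iterations, whether or not the desired combination exists. We have also characterized the possible residual sequences, and bounded the stopping time by $\lfloor R\Delta/\gamma^2\rfloor+1$, which some instances meet to within one iteration. We have not determined the best constant $K_N$ in $\|\mathbf D_N-\mathbf D^*\|^2\le K_NR^2$. Our results place it between $1/(4N+1)$ and $1/(3N)$.

## Appendix

### A. Proof of Lemma 1

We have $\mathbf C_{i+1}-\mathbf C_i=\mathbf D_i-\mathbf E_i$ and $\mathbf B_{i+1}-\mathbf B_i=\mathbf D_{i+1}-\mathbf E_i$. Use (5) with $\mathbf C=\mathbf C_i$, and then (4) with $\mathbf B=\mathbf B_{i+1}$:
$$e_i^2\le\langle\mathbf D_i,\mathbf E_i\rangle\le\langle\mathbf D_i,\mathbf D_{i+1}\rangle.$$
Use (4) at index $i+1$ with $\mathbf B=\mathbf B_i$, and then (5) at index $i$ with $\mathbf C=\mathbf C_{i+2}$:
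$$d_{i+1}^2\le\langle\mathbf E_i,\mathbf D_{i+1}\rangle\le\langle\mathbf E_i,\mathbf E_{i+1}\rangle.$$
The Cauchy–Schwarz inequality gives (6). ■

### B. Proof of Proposition 2

*Necessity.* Condition a) was noted in Section 3.1. By (6),
$$d_{i+1}^4\le e_i^2e_{i+1}^2\le d_id_{i+1}^2d_{i+2},$$
which gives b).

For c), let $i\ge1$. Using (4), then (5) at index $i-1$, and then the nonexpansiveness of $f$ and $g$, we get
$$\begin{aligned}d_i^2-d_{i+1}^2&\le2\langle\mathbf D_i,\mathbf D_i-\mathbf D_{i+1}\rangle\\&\le2\langle\mathbf D_i,\mathbf C_{i+1}-\mathbf C_i\rangle\\&\le2\langle\mathbf D_i-\mathbf E_{i-1},\mathbf C_{i+1}-\mathbf C_i\rangle\\&=2\langle\mathbf B_i-\mathbf B_{i-1},\mathbf C_{i+1}-\mathbf C_i\rangle\le2\|\mathbf C_i-\mathbf C_{i-1}\|^2.\end{aligned}\tag{18}$$

We now quote two results. First, the iterates of alternating projections between two closed convex sets are *self-contracted*: $\|\mathbf C_j-\mathbf C_k\|\le\|\mathbf C_i-\mathbf C_k\|$ whenever $i\le j\le k$ [9, Theorem 4.2]. Second, a bounded self-contracted sequence in a finite-dimensional Euclidean space has finite length [10, Theorem 3.3]. Since $\Theta$ is compact, $\sum_i\|\mathbf C_i-\mathbf C_{i-1}\|<\infty$, and (18) gives c).

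*Sufficiency.* If some $\delta_i$ vanishes, then a) and b) force $\delta_j=0$ for all $j\ge1$. In that case, take for $\Theta$ the segment from $\mathbf C_0=\mathbf M(0,\delta_0)$ to $\mathbf M(0,0)$.

Otherwise, put
$$t_i=\sqrt{\delta_i/\delta_{i+1}-1},\qquad x_0=0,\qquad x_{i+1}=x_i+\delta_{i+1}t_i.$$
The $t_i$ are real by a) and nonincreasing by b). The $x_i$ are bounded by c), because
$$\delta_{i+1}t_i=\sqrt{\delta_{i+1}(\delta_i-\delta_{i+1})}\le\sqrt{\delta_i^2-\delta_{i+1}^2}.$$
Identify $\mathbf M(x,h)$ with $(x,h)$, and let $\Theta$ be the closed convex hull of the points $\mathbf q_i=(x_i,\delta_i)$. This set is compact.

We have $\mathbf q_{j+1}-\mathbf q_j=\delta_{j+1}t_j(1,-t_j)$, so
$$\langle(t_i,1),\mathbf q_{j+1}-\mathbf q_j\rangle=\delta_{j+1}t_j(t_i-t_j).$$
This is nonpositive for $j\le i$ and nonnegative for $j>i$. Hence $\mathbf q_{i+1}$ minimizes $\langle(t_i,1),\cdot\rangle$ over all the $\mathbf q_k$, and therefore over $\Theta$. On the other hand,
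$$f(\mathbf q_i)-\mathbf q_{i+1}=(x_i,0)-\mathbf q_{i+1}=-\delta_{i+1}(t_i,1).$$
Thus $\langle f(\mathbf q_i)-\mathbf q_{i+1},\mathbf q-\mathbf q_{i+1}\rangle\le0$ for all $\mathbf q\in\Theta$, which means that $g(f(\mathbf q_i))=\mathbf q_{i+1}$. Starting from $\mathbf C_0=\mathbf q_0$, we obtain $\mathbf C_i=\mathbf q_i$ and $d_i=\delta_i$ for all $i$. ■

### C. Proof of Proposition 3

1\) Suppose that both tests fail at an index $N\ge1$. Failure of the eigenvalue test gives $d_N>\epsilon$, so $d_N\ge\gamma>0$. Failure of (16) gives some $\mathbf C\in\Theta$ with $\langle\mathbf D_N,\mathbf C\rangle\ge\langle\mathbf D_N,\mathbf B_N\rangle$. With $s$ as in Lemma 2, (7) yields
$$d_N^2\le\langle\mathbf D_N,\mathbf C-\mathbf C_N\rangle\le s\,d_N\Delta.$$
Hence $y\doteq s/d_N\ge1/\Delta$.

Divide (15) by $d_N$ and use $d^*\le d_N$. This gives $1\le(1+Ry)\exp(-Ns^2)$. The function $y\mapsto y^{-2}\ln(1+Ry)$ is nonincreasing on $(0,\infty)$, so
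$$N\gamma^2\le Nd_N^2\le\frac{\ln(1+Ry)}{y^2}\le\Delta^2\ln\Big(1+\frac R\Delta\Big)\le R\Delta.$$
This proves (17).

2\) Take $s\in(0,1)$ and $c=\sqrt{1-s^2}$. Let $\Theta$ be the part of the line $ch-sx=1$ with $0\le h\le c^{-2N-1}$, and let $\mathbf C_0$ be its highest point.

The diagonal matrices in $\mathcal P_\sigma^+$ form the quadrant $x\ge0$, $h\le0$. There $ch-sx\le0$, with equality only at the corner. Since $f$ preserves diagonal matrices, $d^*=1$ and the only optimal point is $\mathbf C^*=\mathbf M(-s,c)$. Thus, for $\epsilon\le1$,
$$\gamma=1,\qquad R=\frac{c^{-2N-1}-c}{s},\qquad\Delta=\frac{c^{-2N-1}}s.$$

On the line, $x\ge0$ holds exactly when $h\ge1/c$. By the two-line fact in the proof of Proposition 1, for every $i\le N$ the point $\mathbf C_i$ has height $h_i=c^{2i-2N-1}\ge1/c$, and $\mathbf D_i=diag(0,h_i)$. The eigenvalue test fails because $h_i>1\ge\epsilon$. Test (16) fails because the endpoint $\mathbf C$ of height zero satisfies $\langle\mathbf D_i,\mathbf C\rangle=\sigma\,tr(\mathbf D_i)$. The exit index is therefore at least $N+1$.

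Finally, $R\Delta\to N+1$ as $s\to0$. So the right side of (17) is at most $N+2$ for small $s$. ■
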